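# Hardness of Machine Minimization for Scheduling Jobs with Travel Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In machine minimization with travel times, each of $n$ jobs has a location and one time window, and the goal is to serve all jobs with as few unit-speed machines as possible. This is the fleet-size objective of vehicle routing with time windows. Classical machine minimization is the special case of a star metric. In that case, jobs that fit on one machine can be scheduled on $O(1)$ machines in polynomial time. With general travel times, polylogarithmic approximations are known, but to our knowledge only factors below 2 had been ruled out.

We prove a polylogarithmic lower bound. It holds in the Euclidean plane, with zero processing times and polynomially bounded integer data, and even when one machine suffices. There is no polynomial-time constant-factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For any fixed $\varepsilon>0$, there is no $(\log n)^{1/2-\varepsilon}$-approximation, even in quasi-polynomial time, unless NP has randomized quasi-polynomial-time algorithms. Under the same assumptions, the same bounds hold for minimizing the total distance traveled by an unlimited fleet based at a depot.

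## 1 Introduction

We study the scheduling of jobs on machines that must travel from one job to the next. Each of $n$ *jobs* has a location in a metric space and a *window* $[r_j,d_j]$. A machine starts anywhere, moves at speed at most 1, and may wait. It *serves* job $j$ by being at its location at some time in its window. The goal is to serve all jobs with the minimum number of machines, denoted by $\mathtt{OPT}$. In scheduling terms, distances are sequence-dependent setup times. In operations research the machines are vehicles, and the problem is vehicle routing with time windows [17], here without capacities.

The continuous machine minimization problem of Chuzhoy, Guha, Khanna and Naor [8] is the case of a star. A job with processing time $p_j$ is placed on its own leaf at distance $p_j/2$ from the center, and its window is shortened by $p_j/2$ at each end. The main result of [8] is a schedule on $O(\mathtt{OPT}^2)$ machines, and hence on $O(1)$ machines when $\mathtt{OPT}=1$. They also obtain an $O(\sqrt{\log n/\log\log n})$-approximation, recently improved to $O((\log n/\log\log n)^{1/3})$ by Yaw [19]. In contrast, if each job has an arbitrary list of allowed intervals, the problem is $\Omega(\log\log n)$-hard to approximate even when $\mathtt{OPT}=1$ [9]. So on a star, having one window per job makes the problem easier.

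In other metrics, approximations come from the packing version, *orienteering with time windows*, in which one machine serves as many jobs as it can. By the greedy set cover analysis, an $\alpha$-approximation for it gives an $O(\alpha\log n)$-approximation for the number of machines. Bansal, Blum, Chawla and Meyerson [7] achieved $\alpha=O(\log^2 n)$. A recent preprint [20] achieves $\alpha=O(\sqrt{\log n/\log\log n})$, and proves a matching conditional lower bound on ultrametrics with nested windows. A gap in the number of jobs served by one machine does not, however, give a gap in the number of machines needed to serve them all. For machine minimization, the only lower bound we know is the factor 2 that follows from the NP-hardness of deciding whether one machine suffices [12, 16, 18]. This leaves open whether the main result of [8] survives travel times: if one machine can serve all jobs, can we find a schedule that uses a constant number?

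**Results and Techniques:** We show that the answer is no, already in the Euclidean plane, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For any $c\ge2$, we give a randomized reduction from 3SAT formulas of size $\nu$ to instances of size $\nu^{O(c^2\log^2c)}$. Satisfiable formulas give $\mathtt{OPT}=1$, and unsatisfiable ones give $\mathtt{OPT}>c$ with probability at least $9/10$. If NP has no randomized quasi-polynomial-time algorithms, this rules out a $(\log n)^{1/2-\varepsilon}$-approximation, which also separates the plane from the star. We do not determine the exact approximability. The upper bound obtained from [20] is $O(\log^{3/2}n/\sqrt{\log\log n})$.

The first obstacle is that jobs with long windows are easy for a spare machine, which simply tours them. We use hardness itself to remove spare machines. Suppose an instance needs one machine in the satisfiable case and at least $g$ otherwise. A tiny copy of it acts as a checkpoint that every machine in a fleet of size $g$ must attend. A sequence of checkpoints binds the whole fleet to a timetable. If the timetable leaves the fleet a covering problem that it cannot solve, then $g+1$ machines are needed, and we repeat. Nesting instances to gain one machine per level follows the integrality gap example of [8] and the layered reduction of [9].

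The second obstacle is geometric. A machine on a tight timetable moves almost in a straight line, so the hard covering problem must consist of points and lines. We start from a hypergraph covering problem in the style of [10, 14], built with a pairwise independent code in place of the long code. We then assign its vertices at random to thin bands in the plane, and put a job wherever the bands that meet contain an edge. The main technical step shows that seeing the random assignment does not help the covering player.

That step adapts the exhaustive sampling method for dense constraint problems [3, 13]. Related point-line configurations underlie the lower bounds for planar $\varepsilon$-nets [2, 5, 6], the last two of which use random subsets of grids. Our closed bands play the role of the zero-weight vertices in the example of [1].

**Organization:** Section 2 defines timetables and derives the lower bounds from the existence of hard timetables. Section 3 constructs these timetables.

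## 2 The Recursive Construction

From now on, all locations are in the Euclidean plane.

**Definition:** A *timetable* consists of *stations* $s_0,\dots,s_L$, positive integer *budgets* $T_1,\dots,T_L$, and a finite set $P$ of *targets*. Stations and targets are integer points, and no target is a station. A *run with delay $d$* is a sequence of $L$ polygonal paths, called *legs*, where leg $l$ goes from $s_{l-1}$ to $s_l$ and has length at most $T_l+d$. A run *visits* the targets that lie on its legs.

**Theorem 1** *Given an integer $c\ge2$ and a 3SAT formula of size $\nu$, a randomized algorithm constructs a timetable with the following properties. The running time, the size of the timetable, and all its numbers are bounded by $\nu^{O(c\log^2c)}$.*

- *If the formula is satisfiable, then one run with delay 0 visits all targets.*
- *If it is unsatisfiable, then with probability at least $9/10$, no $c$ runs with delay 1 together visit all targets.*

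We postpone the proof to Section 3, and first use the theorem to obtain our reduction.

**Theorem 2** *Given an integer $c\ge2$ and a 3SAT formula of size $\nu$, a randomized algorithm constructs in time $\nu^{O(c^2\log^2c)}$ an instance in the plane with $n=\nu^{\Theta(c^2\log^2c)}$ jobs. All coordinates and times are integers of absolute value at most $n$, and:*

- *If the formula is satisfiable, then $\mathtt{OPT}=1$.*
- *If it is unsatisfiable, then with probability at least $9/10$ more than $c$ machines are needed, even if every deadline is extended by 1.*

**Proof:** Construct one timetable using Theorem 1. Let $\Lambda=\nu^{O(c\log^2c)}$ be an integer that bounds $L+1+|P|+\sum_lT_l$, as well as the distance of every station and target from the origin.

We build instances $I_0,\dots,I_c$. The jobs of $I_g$ will lie within distance $\rho_g$ of the origin, with windows contained in $[0,\rho_g]$. Instance $I_0$ is a single job at the origin with window $[0,1]$, and $\rho_0=1$.

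> PROCEDURE NEST
>
> **Input:** Instance $I_g$ and $\rho=\rho_g$.
>
> 1. Set $\sigma=5\rho$, $\tau_0=\sigma\Lambda$, and $\tau_l=\tau_{l-1}+\rho+\sigma T_l$ for $1\le l\le L$.
> 2. For $0\le l\le L$, create a copy of $I_g$, translated by $\sigma s_l$ in space and by $\tau_l$ in time.
> 3. For each $p\in P$, create a *target job* at $\sigma p$ with window $[\tau_0,\tau_L+\rho]$.
>
> Let $I_{g+1}$ consist of all these jobs, and set $\rho_{g+1}=3\sigma\Lambda$.

Since $\tau_L+\rho\le2\sigma\Lambda$, the new instance obeys the required bounds on locations and windows.

**Claim 1** *If one run with delay 0 visits all targets, then for every $g\le c$, one machine can leave the origin at time 0, serve all of $I_g$, and return by time $\rho_g$.*

**Proof:** This is clear for $g=0$. In $I_{g+1}$, the machine reaches $\sigma s_0$ by time $\tau_0$. Whenever it is at $\sigma s_l$ at time $\tau_l$, it serves copy $l$ by induction and is back at $\sigma s_l$ by time $\tau_l+\rho$. It then follows the next leg of the run, scaled by $\sigma$, and reaches $\sigma s_{l+1}$ by time $\tau_{l+1}$. The scaled legs pass through all target jobs within their window. After the last copy, the machine returns to the origin by time $3\sigma\Lambda$. □

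**Claim 2** *If no $c$ runs with delay 1 visit all targets, then for every $g\le c$, instance $I_g$ needs more than $g$ machines, even with all deadlines extended by 1.*

**Proof:** This is clear for $g=0$. Suppose it holds for some $g<c$, and that at most $g+1$ machines serve $I_{g+1}$ with extended deadlines. Each copy of $I_g$ needs $g+1$ machines, so every machine serves a job in every copy.

Fix a machine. For each $l$, choose a time $\theta_l\in[\tau_l,\tau_l+\rho+1]$ at which it serves a job of copy $l$. At that time it is within distance $\rho$ of $\sigma s_l$. The times $\theta_l$ are increasing, because $\sigma T_l\ge5$.

During $[\tau_0,\theta_0]$ the machine is within distance $2\rho+1<\sigma$ of $\sigma s_0$, so it serves no target job. The same holds during $[\theta_L,\tau_L+\rho+1]$, with $s_L$ in place of $s_0$.

Between $\theta_{l-1}$ and $\theta_l$ the machine travels a distance of at most $\sigma T_l+2\rho+1$. We may assume that it moves in straight lines between the jobs it serves. Joining the two ends of this path to $\sigma s_{l-1}$ and $\sigma s_l$ gives a polygonal path of length at most
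$$\sigma T_l+4\rho+1\le\sigma(T_l+1).$$
After scaling by $1/\sigma$, these paths form a run with delay 1 that visits every target served by the machine. Thus $g+1\le c$ such runs visit all targets, a contradiction. □

Instance $I_c$ has at most $\Lambda^c$ jobs, and $\rho_c=(15\Lambda)^c$. We duplic a job until the number of jobs reaches a fixed bound $n=\nu^{\Theta(c^2\log^2c)}$ that is at least $\rho_c$. This does not change $\mathtt{OPT}$, and Theorem 2 follows. □

**Note:** The irrationality of Euclidean distances plays no role. We may extend all deadlines by 1 and round all distances up to multiples of $1/(2n)$. This gives a rational metric and preserves both cases of Theorem 2. The remaining slack even allows a processing time of $1/(2n)$ for every job.

**Corollary 1** *Consider machine minimization in the Euclidean plane, with polynomially bounded integer data, on instances with $\mathtt{OPT}=1$. The following hold, also for randomized algorithms.*

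1. *There is no polynomial-time $O(1)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *For fixed $\varepsilon>0$, there is no quasi-polynomial-time $(\log n)^{1/2-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log\nu)^{O(1)}})$.*
3. *There is no quasi-polynomial-time $o(\sqrt{\log n}/(\log\log n)^{3/2})$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\nu^\delta})$ for every $\delta>0$.*

*The same statements hold if all machines start and end at a depot, and the objective is either the number of machines or, with an unlimited fleet, the total distance traveled.*

**Proof:** An algorithm that uses at most $c$ machines whenever $\mathtt{OPT}=1$ distinguishes the two cases of Theorem 2. For part 1, take $c$ constant.

For part 2, take $c=\lceil(\log\nu)^{1/\varepsilon}\rceil$. Then $n$ is quasi-polynomial in $\nu$, and $\log n=O(c^{2+\varepsilon}\log^2c)$. Hence $(\log n)^{1/2-\varepsilon}=o(c)$.

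For part 3, take $c=\lceil\nu^\delta\rceil$. For fixed $\delta$ we have $\log n=\Theta(c^2\log^3c)$, so $\sqrt{\log n}/(\log\log n)^{3/2}=\Theta(c)$. The total running time is $2^{\nu^{O(\delta)}}$, and $\delta>0$ is arbitrary.

Finally, let $\rho=\rho_c$, put a depot at $(-10\rho,0)$, and postpone all windows by $11\rho$. In the satisfiable case, Claim 1 gives one tour of length at most $21\rho$. Otherwise, with probability at least $9/10$, more than $c$ tours are needed, and each has length at least $18\rho$. Both objectives therefore have a gap of at least $6c/7$. □

## 3 Proof of Theorem 1

We first encode the formula as a system of short clauses. We then turn the clauses into a covering problem on a grid, and finally realize that problem as a timetable.

### 3.1 The Clauses

We use the following standard consequence of the PCP theorem and the parallel repetition theorem [4, 11, 15].

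**Fact (Label Cover)** *For every $\delta\in(0,1/2)$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(\log(1/\delta))}$ into a regular graph $(U,E)$, a label set $\Sigma$ with $2\le|\Sigma|\le(1/\delta)^{O(1)}$, and a relation $R_{uu'}\subseteq\Sigma\times\Sigma$ for each edge $uu'$. If the formula is satisfiable, then some labeling $U\to\Sigma$ satisfies every edge. Otherwise every labeling satisfies at most a $\delta$ fraction of the edges.*

The usual statement gives a biregular bipartite graph. Replacing each vertex by as many clones as there are vertices on the other side makes the graph regular and preserves the optimum.

Choose a prime $q$ with $128(c+1)\le q\le256(c+1)$, identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, and apply the fact with $\delta=1/(600q^2)$. Embed $\Sigma$ in $\mathbb F_q^r$ with $r$ minimal, and let $\mathcal H$ be the set of affine maps $\mathbb F_q^r\to\mathbb F_q$. For a random $h\in\mathcal H$, the values $h(a)$, $a\in\Sigma$, are uniform and pairwise independent.

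The set of *variables* is $V=U\times\mathcal H$. Put $k=2\lceil2q\ln|\Sigma|\rceil$. Then $k=O(c\log c)$ and $|V|=\nu^{O(\log c)}$. By taking disjoint copies of the graph, we may assume $|V|\ge2k$.

**Definition:** Let $z\in\mathbb F_q$. A *$z$-clause* is a set of variables of the form $(\{u\}\times\mathcal H_1)\cup(\{u'\}\times\mathcal H_2)$, where $uu'\in E$ and $|\mathcal H_1|,|\mathcal H_2|\le k/2$, with the following property. For every $(a,a')\in R_{uu'}$, either $h(a)=z$ for some $h\in\mathcal H_1$, or $h(a')=z$ for some $h\in\mathcal H_2$.

**Claim 3** *(a) If the formula is satisfiable, then there is a map $\varphi:V\to\mathbb F_q$ such that, for every $z$, every $z$-clause contains a variable $v$ with $\varphi(v)=z$.*

*(b) If it is unsatisfiable, then for every $z$ and every $V_0\subseteq V$ with $|V_0|\le|V|/8$, some $z$-clause is disjoint from $V_0$.*

**Proof:** For (a), take a labeling $a(\cdot)$ that satisfies every edge, and set $\varphi(u,h)=h(a(u))$.

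For (b), call $u$ *good* if at most half of the variables $(u,h)$ lie in $V_0$. At least $3/4$ of the vertices are good. By regularity, at least half of the edges join two good vertices.

For a good vertex $u$, start with $\Sigma_u=\Sigma$ and $\mathcal H_u=\emptyset$, and repeat the following while $|\Sigma_u|\ge16q$. For a random $h$, the number of $a\in\Sigma_u$ with $h(a)=z$ has mean $|\Sigma_u|/q$ and variance at most its mean. By Chebyshev's inequality, it is below half its mean with probability at most $1/4$. So some $h$ with $(u,h)\notin V_0$ takes the value $z$ on at least a $1/(2q)$ fraction of $\Sigma_u$. Add this $h$ to $\mathcal H_u$, and delete those labels from $\Sigma_u$. The process stops within $k/2$ steps, with $|\Sigma_u|<16q$.

Suppose no $z$-clause is disjoint from $V_0$, and let $uu'$ be an edge with good endpoints. Then $\mathcal H_u$ and $\mathcal H_{u'}$ do not define a $z$-clause, so $R_{uu'}$ meets $\Sigma_u\times\Sigma_{u'}$. Label each good vertex $u$ by a random element of $\Sigma_u$, and use arbitrary labels where this is not possible. The expected fraction of satisfied edges is at least $1/(2(16q)^2)>\delta$, a contradiction. □

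### 3.2 Bands and Tracks

Set
$$f=2k,\qquad\Gamma=|V|+1,\qquad M=q\,\Gamma^{50f},\qquad W=fM.$$
Then $384\le q\le f\le\Gamma$, and $W=\nu^{O(c\log^2c)}$.

A *cell* is a pair $p=(x,y)\in\{1,\dots,M\}\times\{1,\dots,W\}$. Its *type* is $z(p)=x\bmod q$. For $1\le i\le f$ and each integer $b$ with $-W<b\le W$, the *band* $B(i,b)$ of *class* $i$ consists of the cells with $y-ix=b$. Some bands are empty. There are $2W$ bands in each class, and $N=2fW$ in total. We use three properties:

- Every cell lies in exactly one band of each class.
- Two distinct bands share at most one cell.
- A band contains at most $M/q$ cells of each type.

Give each band $B$ an independent, uniformly random *color* $\chi(B)\in V\cup\{\bot\}$. The band is *closed* if its color is $\bot$, and *open* otherwise. A cell $p$ is *active* if the set of colors of its $f$ bands contains a $z(p)$-clause. The active cells can be listed in time $\Gamma^{O(f)}$. For an open band $B$ and $z\in\mathbb F_q$, the *track* $(B,z)$ is the set of cells of type $z$ in $B$. Closed bands have no tracks.

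**Claim 4** *(a) If the formula is satisfiable, then we can choose one track in each open band so as to cover all active cells.*

*(b) If it is unsatisfiable, then with probability at least $9/10$, no choice of at most $c$ tracks in each open band covers all active cells.*

For (a), choose the track $(B,\varphi(\chi(B)))$ in every open band $B$. By Claim 3(a), an active cell $p$ lies in an open band with $\varphi(\chi(B))=z(p)$, so it is covered.

### 3.3 Proof of Claim 4(b)

Assume that the formula is unsatisfiable. The difficulty is that the tracks are chosen after all colors are known. We first handle the case in which the choice in each band depends only on that band's own color. We then show that knowing the other colors is worth little.

It is convenient to replace the constraints by prices. A *plan* is a set $S$ of triples $(B,\gamma,z)$, where $B$ is a band, $\gamma$ is a color, and $z\in\mathbb F_q$. Such a triple means "buy the cells of type $z$ in $B$ if $B$ has color $\gamma$". Set
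$$\pi(\gamma)=1\ \text{ for }\gamma\in V,\qquad\pi(\bot)=f\Gamma,\qquad\lambda=\frac{qf\,\Gamma^f}{M}.$$
A cell $p$ is *missed* if it is active and $(B,\chi(B),z(p))\notin S$ for every band $B\ni p$. Define
$$\Phi(S,\chi)=\sum_{B,z}\pi(\chi(B))\,\mathbf 1[(B,\chi(B),z)\in S]\;+\;\lambda\cdot\#\{\text{missed cells}\}.$$

For $0\le j\le f$, let $\Phi_j(S,\chi)$ be the expectation of $\Phi$ when the colors of classes $1,\dots,j$ are drawn afresh and the other colors are kept. Let $m_j=\min_S\Phi_j(S,\chi)$. Thus $m_j$ depends only on the colors of the classes above $j$, and $m_f$ is a constant.

A cover of the active cells by at most $c$ tracks per open band gives $m_0\le cN$. It therefore suffices to show that $m_0>cN$ with probability at least $9/10$.

**Claim 5** $m_f>(c+1)N$.

**Proof:** Suppose that $\Phi_f(S)\le(c+1)N$. For a cell $p$, let
$$\mathrm{cost}(p)=\frac1\Gamma\sum_{B\ni p}\sum_\gamma\pi(\gamma)\,\mathbf 1[(B,\gamma,z(p))\in S].$$
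Each triple is counted by at most $M/q$ cells, so $\sum_p\mathrm{cost}(p)\le(M/q)(c+1)N$. The average cost of the $MW$ cells is then at most $2(c+1)f/q\le f/64$. Hence at least half of the cells have cost at most $f/32$.

Fix such a cell $p$, and let $z=z(p)$. No band $B\ni p$ has $(B,\bot,z)\in S$, since that triple alone would contribute $f$ to the cost. Let $V_0$ be the set of variables $v$ such that $(B,v,z)\in S$ for more than $k$ of the bands through $p$. Each of them contributes more than $f/(2\Gamma)$, so $|V_0|\le\Gamma/16\le|V|/8$.

By Claim 3(b), some $z$-clause avoids $V_0$. It has at most $k$ variables. For each such variable $v$, at least $f-k=k$ bands through $p$ have $(B,v,z)\notin S$. We can thus greedily assign the variables of the clause to distinct such bands. Assign $\bot$ to the remaining bands through $p$. With these colors $p$ is missed, and these colors occur with probability $\Gamma^{-f}$. It follows that
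$$\Phi_f(S)\ge\lambda\cdot\frac{MW}2\cdot\Gamma^{-f}=\frac{qN}4>(c+1)N,$$
a contradiction. □

**Claim 6** *For each $1\le j\le f$, we have $m_{j-1}\ge m_j-2W$ with probability at least $1-1/(10f)$.*

**Proof:** Fix the colors of the classes above $j$, so that only the colors of class $j$ are random. Throughout this proof, $B$ ranges over the bands of class $j$.

**Separating the bands.** Let $S'$ be the part of a plan that concerns the other classes, and let $C(S')$ be its expected price when the classes below $j$ are drawn afresh. For $p\in B$ and a color $\gamma$, let $\psi_p(\gamma)$ be the probability, over these fresh colors and given $\chi(B)=\gamma$, that $p$ is active and is not bought through any of its other $f-1$ bands. This number depends on $S'$ only through the triples of those $f-1$ bands. Define
$$g(B,\gamma,z)=\lambda\sum_{p\in B:\,z(p)=z}\psi_p(\gamma),\qquad G_{S'}(B,\gamma)=\sum_z\min\{\pi(\gamma),\,g(B,\gamma,z)\}.$$
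Given $S'$, each triple of class $j$ can be decided separately: the plan either pays $\pi(\gamma)$ or incurs the penalty $g(B,\gamma,z)$. Therefore
$$m_{j-1}=\min_{S'}\Big[C(S')+\sum_BG_{S'}(B,\chi(B))\Big],\qquad m_j=\min_{S'}\Big[C(S')+\sum_B\mathbb E_\gamma\,G_{S'}(B,\gamma)\Big].\tag{1}$$
There are too many plans $S'$ for a direct union bound. We show that a much smaller family of functions approximates every $G_{S'}$.

**Approximating by a sample.** Let $\eta=\Gamma^{-10}$. For a set $\mathcal A$ of bands outside class $j$, define
$$\hat g(B,\gamma,z)=\lambda\,\eta^{-(f-1)}\sum_{p\in B:\,z(p)=z}\psi_p(\gamma)\,\mathbf 1[\text{all other bands through }p\text{ are in }\mathcal A].$$
Define $\hat G$ from $\hat g$ in the same way that $G_{S'}$ is defined from $g$.

Fix $S'$, and put each band outside class $j$ into $\mathcal A$ independently with probability $\eta$. Then $\hat g$ has expectation $g$. Two cells of $B$ share no other band, so the terms of $\hat g(B,\gamma,z)$ are independent. There are at most $M$ terms, and each lies in $[0,\Gamma^{11f+2}/M]$. Hoeffding's inequality gives
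$$\Pr\Big[|\hat g(B,\gamma,z)-g(B,\gamma,z)|>\frac1{4q}\Big]\le2\exp\Big(-\frac M{8\,\Gamma^{22f+6}}\Big)\le2e^{-\sqrt M}.$$
There are $2W\Gamma q\le M^2$ triples of class $j$, and $2M^2e^{-\sqrt M}<1/2$. By Markov's inequality, $|\mathcal A|>2\eta N$ has probability at most $1/2$. So for every $S'$ there is a set $\mathcal A$ with $|\mathcal A|\le2\eta N$ for which
$$|\hat G(B,\gamma)-G_{S'}(B,\gamma)|\le1/4\qquad\text{for all }B,\gamma.\tag{2}$$

**The union bound.** The function $\hat G$ is determined by $\mathcal A$ and by the triples of $S'$ on the bands of $\mathcal A$. Each band has $q\Gamma$ triples. Let $\mathcal G$ be the family of all functions $\hat G$ that arise with $|\mathcal A|\le2\eta N$. This family does not depend on the colors of class $j$, and
$$\ln|\mathcal G|\le2\eta N\Big(\ln\frac e{2\eta}+q\Gamma\Big)\le\frac{8W}{\Gamma^7}\le\frac W{2\Gamma^6}.$$
Every $\hat G\in\mathcal G$ takes values in $[0,qf\Gamma]\subseteq[0,\Gamma^3]$. The $2W$ colors $\chi(B)$ are independent. By Hoeffding's inequality, for a fixed $\hat G$, the bound
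$$\sum_B\hat G(B,\chi(B))\ge\sum_B\mathbb E_\gamma\,\hat G(B,\gamma)-W\tag{3}$$
fails with probability at most $\exp(-W/\Gamma^6)$. So (3) holds for all $\hat G\in\mathcal G$, except with probability at most $\exp(-W/(2\Gamma^6))\le1/(10f)$.

In that event, we apply (2) to both sides of (3), losing $W/2$ each time. This shows that every $S'$ satisfies
$$\sum_BG_{S'}(B,\chi(B))\ge\sum_B\mathbb E_\gamma\,G_{S'}(B,\gamma)-2W.$$
The claim now follows from (1). □

By Claims 5 and 6, with probability at least $9/10$ we have
$$m_0\ge m_f-2fW=m_f-N>cN.$$
This proves Claim 4(b). □

### 3.4 The Timetable

For each active cell $p=(x,y)$, place a target at the point $(4qx,\,4qy+z(p))$. Set $\Delta=13qW$ and $D=24q^2\Delta$.

Consider an open band $B=B(i,b)$. Its *axis* is the line of slope $i$ through $o=(0,4qb)$, and its two stations are $o\pm D\cdot(1,i)$. Every target is within distance $\Delta$ of $o$. Write
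$$w=\frac1{\sqrt{1+i^2}},\qquad H=\frac Dw,\qquad\mu=\frac{q^2w^2}H.$$
The two stations are at distance $2H$ from each other. The target of cell $(x,y)$ has vertical offset $4q(y-ix-b)+z(p)$ from the axis. Hence the targets of track $(B,z)$ lie on a line parallel to the axis, at distance $zw<qw$ from it. The targets of cells outside $B$ are at distance more than $3qw$ from the axis.

**Claim 7** *Consider polygonal paths between the two stations of $B$.*

*(a) For each track of $B$, some path of length at most $2H+2\mu$ visits all its targets.*

*(b) On any path of length less than $2H+6\mu$, all targets visited belong to a single track of $B$.*

**Proof:** Suppose a straight step of length $\ell$ advances by $\alpha$ along the axis and moves by $\beta$ perpendicular to it. Call $\ell-\alpha$ its *excess*. The length of a path is $2H$ plus the sum of the excesses of its steps. Since $\ell^2=\alpha^2+\beta^2$,
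$$\ell-\alpha\ge\frac{\beta^2}{2\ell},\qquad\text{and}\qquad\ell-\alpha\le\frac{\beta^2}{2\alpha}\ \text{ if }\alpha>0.\tag{4}$$

For (a), visit the targets of the track in order. Only the first and last steps have positive excess. Each has $\alpha\ge H-\Delta\ge H/2$ and $|\beta|<qw$, so its excess is at most $\mu$.

For (b), suppose first that the path visits the target of a cell outside $B$. Shortcut it to two steps that meet at this target. Each has $\ell\le H+\Delta\le3H/2$ and $|\beta|\ge3qw$, so each has excess at least $3\mu$.

Suppose next that the path visits targets of two different tracks of $B$. Shortcut it so that these two targets are consecutive. The step between them has $\ell\le2\Delta$ and $|\beta|\ge w$, so its excess is at least $w^2/(4\Delta)=6q^2w^2/D\ge6\mu$. In both cases the path has length at least $2H+6\mu$. □

List the open bands in any order. The timetable has one *crossing leg* for each of them, directed alternately from left to right and from right to left. Consecutive crossing legs are joined by a *vertical leg*, which lies on one of the two lines with first coordinate $\pm D$. Distinct bands have distinct stations, since $D>8qW$, and no station is a target. If no band is open, we use a single station at $(D,0)$.

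A vertical leg cannot visit a target cheaply. Every target is at distance at least $D/2$ from the line of the leg, and at most $3fD$ from every station. By (4), applied along that line, a detour through a target adds at least $D/(12f)\ge1$ to the length of the leg.

Finally, multiply all coordinates by $\kappa=8f^3D$. Since $w\ge1/(2f)$, every band has $\kappa\mu\ge q^2$. The budget of a vertical leg is its length, a positive integer. The budget of a crossing leg is an integer $T$ with
$$\kappa(2H+2\mu)\le T\le\kappa(2H+4\mu).$$
Such an integer can be found by computing the square roots to sufficient precision, and it satisfies $T+1<\kappa(2H+6\mu)$. The size of the timetable, its numbers, and the construction time are all $\Gamma^{O(f)}=\nu^{O(c\log^2c)}$.

If the formula is satisfiable, Claims 4(a) and 7(a) give one run with delay 0 that visits all targets.

Now consider any run with delay 1. It visits no target on a vertical leg. By Claim 7(b), on the crossing leg of a band it visits targets of at most one track of that band. So $c$ such runs that visit all targets would cover the active cells with at most $c$ tracks per open band. If the formula is unsatisfiable, Claim 4(b) excludes this with probability at least $9/10$. This completes the proof of Theorem 1. □

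## References

[1] R. Aharoni, R. Holzman, and M. Krivelevich. On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica*, 16:149–174, 1996.

[2] N. Alon. A non-linear lower bound for planar epsilon-nets. *Discrete & Computational Geometry*, 47:235–244, 2012.

[3] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 67:212–243, 2003.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[5] J. Balogh and W. Samotij. An efficient container lemma. *Discrete Analysis*, 2020.

[6] J. Balogh and J. Solymosi. On the number of points in general position in the plane. *Discrete Analysis*, 2018.

[7] N. Bansal, A. Blum, S. Chawla, and A. Meyerson. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. *Proceedings of STOC*, pp. 166–174, 2004.

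[8] J. Chuzhoy, S. Guha, S. Khanna, and J. Naor. Machine minimization for scheduling jobs with interval constraints. *Proceedings of FOCS*, pp. 81–90, 2004.

[9] J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. *Proceedings of STOC*, pp. 28–34, 2004.

[10] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34:1129–1146, 2005.

[11] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[12] M. R. Garey and D. S. Johnson. Two-processor scheduling with start-times and deadlines. *SIAM Journal on Computing*, 6:416–426, 1977.

[13] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45:653–750, 1998.

[14] J. Holmerin. Improved inapproximability results for vertex cover on $k$-uniform hypergraphs. *Proceedings of ICALP*, 2002.

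[15] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

[16] M. W. P. Savelsbergh. Local search in routing problems with time windows. *Annals of Operations Research*, 4:285–305, 1985.

[17] M. M. Solomon. Algorithms for the vehicle routing and scheduling problems with time window constraints. *Operations Research*, 35:254–265, 1987.

[18] J. N. Tsitsiklis. Special cases of traveling salesman and repairman problems with time windows. *Networks*, 22:263–282, 1992.

[19] S. Yaw. A cube-root approximation bound for nonpreemptive machine minimization. arXiv:2612.14259, 2026.

[20] Directed $k$-tour, $k$-stroll, and orienteering: constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
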